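# Locally convergent reduced-order and dwell-time-free impulsive observers for differentially detectable systems with finitely many equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

Smooth autonomous systems with $n$ states and $m$ linear outputs are studied on a compact set. If this set contains finitely many equilibria, differential detectability is shown to be equivalent to the existence of coordinates in which the unmeasured subsystem is differentially strictly dissipative. No integrability condition is needed. This yields (i) an observer of order $n-m$, and (ii) an impulsive observer that corrects only the measured states and requires a maximum, but no minimum, time between samples. Both are exponentially input-to-state stable (ISS) for small initial errors and noise. For arbitrary sets of equilibria, the need for a minimum dwell time is characterized within the class of smooth observers without timer that correct all measured states. A five-dimensional example shows that this need can be unavoidable. Time-periodic coordinates extend the order reduction to inputs and large initial errors, given a Lyapunov function for an observer that uses the output derivative.

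**Keywords:** Dissipativity, impulsive systems, reduced-order observers, dwell time, convex integration

## 1 Introduction

Convergence results for sampled-data observers normally bound the time between measurements from above [2, 3]. The impulsive observer of Schaum, Feketa, Meurer and Moreno [1] has two further features. It corrects only the measured states, assuming that the unmeasured subsystem is strictly dissipative after a linear change of coordinates. Its ISS estimate also bounds the time between measurements from *below*. This raises two questions. Which systems have a dissipative unmeasured subsystem if nonlinear coordinates are admitted? When can frequent sampling really be harmful?

The first question is the existence problem for reduced-order observers. For linear systems any gain $H$ can be absorbed in the coordinate $z-Hy$, where $y$ is measured and $z$ is not, so detectability suffices [4]. This argument survives for quadratic error Lyapunov functions [5], and the relation between full and reduced order is examined further in [6]. A state-dependent gain, however, must satisfy an integrability condition when $m\ge2$. This is the familiar obstacle in immersion and invariance design [7], usually circumvented by adding states [8].

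The closest general results are those of Sanfelice and Praly [9], see also [10]. There differential detectability gives a locally convergent observer of full order. The reduction to order $n-m$ needs additional assumptions on the metric.

The present work shows that, away from equilibria, integrability is no obstacle to local convergence. For smooth systems on a compact set, the following is proved.

- With finitely many equilibria, differential detectability is necessary and sufficient for the existence of coordinates with a differentially dissipative unmeasured subsystem. In these coordinates the reduced-order observer is locally ISS, and so is the observer of [1] for all sufficiently fast sampling sequences (Theorem 2, the main result).
- For a non-integrable gain, small noise of size $\bar w$ at a short sampling period $\tau$ can produce an error of order $\min\{1,\bar w^2/\tau\}$ (Theorem 1). Among smooth observers without timer that correct all measured states, only the equilibria can make such gains unavoidable (Theorem 3), and they sometimes do (Section 4).
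- Suppose that an observer which injects $\dot y$ has a Lyapunov function with quadratic bounds. With time-periodic coordinates, an observer of order $n-m$ that does not use $\dot y$ attains almost the same rate and guaranteed region of attraction. Inputs and arbitrary equilibria are allowed here (Theorem 4).

The coordinates are built by corrugation, an idea from convex integration [11]. The approximation off a thin set is reminiscent of Alberti's theorem on gradients [12]. The additional point here is that the error can be made small in $L^1$ along every trajectory. Drift along Lie brackets under fast inputs is classical [13], and the use of periodic time dependence parallels its role in stabilization [14].

## 2 Problem formulation

### 2.1 Observation problem

The system is
$$
\dot x=f(x),\qquad y_k=Cx(t_k)+w_k,\quad k\ge1, \tag{1}
$$
with $f\in C^\infty(\mathbb R^n,\mathbb R^n)$, $\operatorname{rank}C=m<n$, and $0=t_0<t_1<\cdots\to\infty$. After a linear transformation,
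$$
x=(y,z)\in\mathbb R^m\times\mathbb R^p,\qquad p=n-m,\qquad C=[\,I\ \ 0\,],\qquad f=(f_o,f_n).
$$
A compact set $\mathcal K\subset\mathbb R^n$ is fixed. It will typically be forward invariant, but this is not assumed. Up to the end of Section 3.3 only the values of $f$ near $\mathcal K$ matter, so $f$ is taken to have compact support.

The impulsive observers under consideration are
$$
\dot{\hat x}=f(\hat x)\quad(t\ne t_k),\qquad \hat x^+=g(\hat x,y_k)\quad(t=t_k), \tag{2}
$$
where $g$ is smooth near $\{(x,Cx):x\in\mathcal K\}$ and $g(x,Cx)=x$. As in [1], there is no timer and no memory besides $\hat x=(\hat y,\hat z)$. The error is $e=\hat x-x=(e_o,e_n)$.

The observer is *locally ISS* for a family of sampling sequences if there are an open set $U\supset\mathcal K$ and constants $r,c,\kappa,\alpha>0$, common to the family, such that
$$
|e(t)|\le c\exp(-\kappa t)|e(0)|+\alpha\|w\|_\infty \tag{3}
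$$
whenever $x([0,t])\subset U$ and $|e(0)|+\|w\|_\infty\le r$. It is *dwell-time-free* if, for some $T>0$, it is locally ISS for the family of all sequences with $t_k-t_{k-1}\le T$.

A *gain* is a smooth map $H$ from an open set, by default a neighborhood of $\mathcal K$, to $\mathbb R^{p\times m}$. Gains are measured in the Frobenius norm, and $\bar H=\begin{bmatrix}I\\H\end{bmatrix}$.

Let $G(x)$ be the derivative of $g$ in its second argument at $(x,Cx)$. The observer is *regular* if $L=CG$ is invertible on $\mathcal K$. Its gain is then defined near $\mathcal K$ by $G=\bar HL$, so that
$$
\hat x^+=\hat x+\bar H(\hat x)v+O(|v|^2),\qquad v=L(\hat x)(y_k-\hat y). \tag{4}
$$

### 2.2 Notions from dissipativity theory and geometry

Put $A=\partial_zf_n$ and $B=\partial_zf_o$. A dot on a function of $x$ denotes its derivative along $f$. A gain $H$ is *dissipative with rate* $\kappa>0$ if there is a smooth storage matrix $Q(x)\succ0$ such that
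$$
\mathcal D(H,Q):=\dot Q+Q(A-HB)+(A-HB)^\top Q\preceq-2\kappa Q\quad\text{on }\mathcal K. \tag{5}
$$

Following [9], the system is *differentially detectable* on $\mathcal K$ if there is a smooth $n\times n$ matrix $P(x)\succ0$ such that $\dot P+P\,Df+Df^\top P$ is negative definite on $\ker C$ at every point of $\mathcal K$. The lower right block of this matrix is $\mathcal D(H,Q)$ with $Q=P_{nn}$ and $QH=-P_{no}$. Every pair $(H,Q)$ arises in this way, with $P_{oo}=I+H^\top QH$. Thus differential detectability means exactly that a dissipative gain exists.

A *coordinate change* is a diffeomorphism of $\mathbb R^n$ of the form $\Theta(y,z)=(y,M(y,z))$. It pulls the distribution spanned by the columns of $\bar H$ back to that of the gain
$$
\Theta^*H=M_z^{-1}(H\circ\Theta-M_y). \tag{6}
$$
Here $M_y,M_z$ are partial derivatives, and $(\Theta_1\circ\Theta_2)^*=\Theta_2^*\Theta_1^*$. The gain associated with $M$ is $H_M=\Theta^*0=-M_z^{-1}M_y$.

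In the coordinate $\xi=M(x)$ the unmeasured subsystem reads
$$
\dot\xi=F(y,\xi),\qquad F\circ\Theta=M_yf_o+M_zf_n. \tag{7}
$$
Differentiation with respect to $z$ gives $F_\xi M_z=\dot M_z+M_z(A-H_MB)$. Hence (5) for $H=H_M$ is equivalent to
$$
\dot{\tilde Q}+\tilde QF_\xi+F_\xi^\top\tilde Q\preceq-2\kappa\tilde Q\quad\text{on }\mathcal K,\qquad \tilde Q=M_z^{-\top}QM_z^{-1}. \tag{8}
$$
This is the differential version, in the sense of [15], of the strict dissipativity that [1] requires of the unmeasured subsystem. The storage matrix may now depend on the state.

A gain is *integrable* if the Lie brackets $[\bar H_i,\bar H_j]$ of the columns of $\bar H$ vanish near $\mathcal K$. These brackets always lie in $\ker C$, so this is the Frobenius condition. It is preserved by pullback, and it holds for every $H_M$ and whenever $m=1$.

For integrable $H$, let $\Pi(x,y')$ be the point with measured part $y'$ on the local leaf through $x$. Then $\Pi(\Pi(x,y'),y'')=\Pi(x,y'')$ for $x$ near $\mathcal K$ and $y',y''$ near $Cx$. The *leaf observer* with constant matrix $L$ is (2) with
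$$
g(\hat x,y_k)=\Pi\big(\hat x,\ \hat y+L(y_k-\hat y)\big). \tag{9}
$$
For $H=H_M$ this is $\hat y^+=\hat y+L(y_k-\hat y)$, $\hat\xi^+=\hat\xi$, which is the observer of [1] in the coordinates $(y,\xi)$.

## 3 Dissipativity-based observers in nonlinear coordinates

First it is shown that a coordinate change can imitate any gain along the trajectories. Then the effect of noise under fast sampling is determined. Together these two steps give the existence theorems.

### 3.1 Construction of the coordinates

The first lemma adds a rank-one term to a gain outside a family of thin layers. It is essential that the bound inside the layers does not depend on their width.

**Lemma 1.** *Let $\Delta=s(x)\,a\ell^\top$, with unit vectors $a\in\mathbb R^p$, $\ell\in\mathbb R^m$ and a smooth function $s\ge0$ of compact support $S$. For all $\eta,h>0$ there are $N,C_0$ with the following property.*

*Let $H$ be a gain defined near $S$ with $|H|\le h$ on $S$. Let $\varphi$ be smooth with $|\nabla\varphi-(N\ell,a)|\le1/2$ on $S$, and let $0<\sigma<1$. For every sufficiently small $\delta>0$ there is a coordinate change $\Theta$, equal to the identity outside $S$ and uniformly within $\eta$ of it, such that*
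$$
|\Theta^*H-H-\Delta|\le\eta+C_0\mathbf 1_\Lambda,\qquad \Lambda=\{x\in S:\ \varphi(x)/\delta\in[0,\sigma]+\mathbb Z\}. \tag{10}
$$
*The same holds, with the same $N,C_0$, if $H$ depends $1$-periodically on a parameter $t$, $\varphi$ is replaced by $\varphi+\omega t$, and $\omega/\delta\in\mathbb Z$. Then $\Theta$ is $1$-periodic in $t$.*

**Proof.** Let $\beta\ge0$ be smooth and $1$-periodic, with mean one and support in $[0,\sigma]+\mathbb Z$. Let $b$ be a periodic primitive of $\beta-1$. Put $\gamma=s/N$ and $q=\varphi_za$, so that $1/2\le q\le3/2$ on $S$. Define
$$
M=z+\delta\,\frac{\gamma}{1+\gamma q}\,b(\varphi/\delta)\,a.
$$
Below, $\beta$ is evaluated at $\varphi/\delta$. The terms $O(\delta)$ are uniform in $(t,x)$, with all other data fixed. One has
$$
DM=[\,0\ \ I\,]+a\vartheta,\qquad \vartheta=(\vartheta_y,\vartheta_z)=\frac{\gamma(\beta-1)}{1+\gamma q}D\varphi+O(\delta).
$$
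The map $\Theta$ preserves each line parallel to $(0,a)$, and its derivative along that line is
$$
1+\vartheta_za=\frac{1+\gamma q\beta}{1+\gamma q}+O(\delta)>0.
$$
Being the identity outside $S$, it is therefore a diffeomorphism of $\mathbb R^n$, and $\Theta(S)=S$.

Inverting $M_z=I+a\vartheta_z$ in (6) gives
$$
\Theta^*H=H\circ\Theta-\frac{a\,\vartheta\,(\bar H\circ\Theta)}{1+\vartheta_za}
=H+\frac{\gamma(1-\beta)}{1+\gamma q\beta}\,a\,D\varphi\,\bar H+O(\delta).
$$
On $S\setminus\Lambda$ one has $\beta=0$, and the middle term differs from $\Delta$ by at most $2(1+h)\max s/N$. Choose $N$ so that this is at most $\eta/2$.

For every value $\beta\ge0$ the scalar factor of the middle term lies in $[-1/q,\gamma]$. Hence on $\Lambda$ that term is bounded in terms of $N$, $h$ and $\max s$, independently of $\sigma$. Taking $\delta$ small gives (10). The time-dependent case is identical, since only derivatives with respect to $x$ occur. $\square$

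For a bounded function $R$ on $\mathbb R^n$, let
$$
\|R\|_f=\sup\int_0^1|R(x(t))|\,dt,
$$
where the supremum is over all solutions of $\dot x=f(x)$.

**Lemma 2.** *Let $H$ be a gain on an open set $U$, and let $\Delta$ be a gain with compact support in $U\cap\{f\ne0\}$. For every $\eta>0$ there is a coordinate change $\Theta$, equal to the identity outside a compact subset of $U$ and uniformly within $\eta$ of it, such that*
$$
\|\Theta^*H-H-\Delta\|_f\le\eta.
$$
*The function inside the norm is extended by zero outside $U$.*

**Proof.** Write each entry as $\Delta_{ij}=(\Delta_{ij}+\chi)-\chi$, where $\chi\ge|\Delta_{ij}|$ is smooth with compact support in $U\cap\{f\ne0\}$. This represents $\Delta$ as a finite sum of terms of the form in Lemma 1. Since the assertion is made for every $H$, these terms can be added one after another, composing the coordinate changes and summing the errors. It suffices to treat one term.

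Take $N,C_0$ from Lemma 1 and set $\varphi=N\ell^\top y+a^\top z+\pi(x)$, where $\pi$ is a small polynomial of degree at most $n+1$. With $L_f$ denoting the derivative along $f$, the map
$$
(\pi,x)\longmapsto(L_f\varphi,\dots,L_f^{n+1}\varphi)(x)\in\mathbb R^{n+1}
$$
is a submersion wherever $f(x)\neq0$. Indeed, at a point $x_0$ the variations $\langle f(x_0),x-x_0\rangle^i$, $1\le i\le n+1$, give a triangular matrix with nonzero diagonal.

By parametric transversality, for almost every $\pi$ the resulting map of the $n$ variables $x$ has no zero on $\{f\ne0\}$. Fix such a $\pi$. Along every nonconstant solution the zeros of $\dot\varphi$ are then isolated.

It remains to prove
$$
\limsup_{\delta\to0}\|\mathbf 1_\Lambda\|_f\le2\sigma. \tag{11}
$$
The lemma then follows from (10), used with $\eta/2$, by choosing first $\sigma$ and then $\delta$.

Let $\delta_j\to0$ and let $x_j$ be solutions that meet $S$ during $[0,1]$. Along a subsequence they converge in $C^1[0,1]$ to a solution $x$. There are only finitely many times with $x(t)\in S$ and $\dot\varphi(x(t))=0$. Remove a neighborhood of these times of arbitrarily small length. The remainder of $[0,1]$ splits into finitely many closed intervals, on each of which either $x(t)\notin S$ throughout, or $\max|\dot\varphi|<2\min|\dot\varphi|$.

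The same alternative holds for $x_j$ when $j$ is large. On an interval $I$ of the second kind, $\varphi(x_j(t))$ is monotone, and the time spent in $\Lambda$ is at most
$$
\frac{\sigma|I|\max|\dot\varphi|+2\delta_j}{\min|\dot\varphi|}\le2\sigma|I|+O(\delta_j).
$$
Summation proves (11). $\square$

The approximation is not uniform, so (5) may fail inside the layers. A small change of the storage matrix repairs this.

**Lemma 3.** *Let $H^*$ be dissipative with rate $\kappa$ and storage $Q$. Let $H_0$ be a gain that equals $H^*$ at every equilibrium in $\mathcal K$. For every $\epsilon\in(0,\kappa)$ there is a coordinate change $\Theta$, preserving the domain of $H_0$ and uniformly within $\epsilon$ of the identity, such that $\Theta^*H_0$ is dissipative with rate $\kappa-\epsilon$ and with a storage matrix between $Q$ and $(1+\epsilon)Q$.*

**Proof.** For $\eta>0$, the compact set $\{x\in\mathcal K:|H^*-H_0|\ge\eta\}$ contains no equilibrium. Choose a cutoff $0\le\chi\le1$ that equals one on this set and has compact support where $f\ne0$ and both gains are defined.

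Apply Lemma 2 to $H_0$ and $\Delta=\chi(H^*-H_0)$. Put $H=\Theta^*H_0$ and $R=H-H_0-\Delta$. The function
$$
d=\eta+\sqrt{|R|^2+\eta^2}
$$
is smooth on $\mathbb R^n$, satisfies $\|d\|_f\le3\eta$, and bounds $|H-H^*|$ on $\mathcal K$. Hence, with $c_1$ depending only on $Q$ and $B$,
$$
\mathcal D(H,Q)\preceq(-2\kappa+c_1d)Q\quad\text{on }\mathcal K.
$$

Let $x(t)$ be the solution starting at $x$, and set
$$
\varrho(x)=c_1\int_0^1(1-t)\,d(x(t))\,dt.
$$
Then $0\le\varrho\le3c_1\eta$. Integration by parts gives
$$
\dot\varrho(x)=c_1\int_0^1d(x(t))\,dt-c_1d(x)\le3c_1\eta-c_1d(x).
$$
Thus $Q'=\exp(\varrho)Q$ satisfies $\mathcal D(H,Q')\preceq(-2\kappa+3c_1\eta)Q'$ on $\mathcal K$. Take $\eta$ small. $\square$

### 3.2 Effect of measurement uncertainty under fast sampling

In the following, $\bar w$ is a bound on $\|w\|_\infty$ and $\|I-L\|$ is the spectral norm.

**Theorem 1.** *Consider a regular observer with gain $H$.*

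*(a) Let $H$ be dissipative and $\|I-L\|<1$ on $\mathcal K$. There are an open set $U\supset\mathcal K$ and constants $T,r,c,\kappa>0$, independent of $\tau$, such that*
$$
|e(t)|\le c\Big(\exp(-\kappa t)|e(0)|+\bar w+\frac{\bar w^2}{\tau}\Big) \tag{12}
$$
*whenever $\tau\le t_k-t_{k-1}\le T$ for all $k$, $x([0,t])\subset U$, and $|e(0)|+\bar w+\bar w^2/\tau\le r$.*

*(b) If $H$ is dissipative and integrable, its leaf observer is dwell-time-free for every constant $L$ with $\|I-L\|<1$.*

*(c) Suppose that a bracket $\Omega=[\bar H_i,\bar H_j]$ is nonzero at a point $x_0$ where $L$ is invertible, and let $U_0$ be a neighborhood of $x_0$. There is $c_0>0$ such that the following holds for $\bar w\le c_0$ and $0<\tau\le c_0\bar w$. With $t_k=k\tau$ and $\hat x(0)=x(0)=x_0$, some noise bounded by $\bar w$ produces*
$$
|e(t)|\ge c_0\min\{1,\bar w^2/\tau\} \tag{13}
$$
*before $x$ leaves $U_0$.*

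**Proof.** *Parts (a) and (b).* In case (a) put $\zeta=e_n-H(\hat x)e_o$. In case (b) let $\zeta$ be the unmeasured component of $\Pi(\hat x,y)-x$. In both cases $\zeta$ is a smooth function of $(x,e)$ with
$$
\zeta=e_n-H(x)e_o+O(|e|^2).
$$
The following estimates hold for $x$ in a small neighborhood $U$ of $\mathcal K$ and for small $e$ and $\bar w$. The letter $c$ denotes constants independent of the sampling sequence.

The norm $|e|$ is comparable to $|e_o|+|\zeta|$. Between samples,
$$
\dot\zeta=(A-HB)\zeta+O(|e_o|+|\zeta|^2),\qquad |\dot e_o|\le c_1|e|.
$$
By (5), $V=(\zeta^\top Q(x)\zeta)^{1/2}$ satisfies $\dot V\le-2\kappa V+c|e_o|$ for some $\kappa>0$.

At a sample, (4) gives, for a fixed $\theta\in(0,1)$,
$$
|e_o^+|\le\theta|e_o|+c\bar w,\qquad |\zeta^+-\zeta|\le c(|e_o|^2+\bar w^2).
$$
In case (b) the jump stays on one leaf, so $\zeta^+=\zeta$ exactly.

Define $b$ by $b(0)=|e_o(0)|$, $\dot b=c_1|e|$ and $b^+=\theta b$. By induction, $|e_o|\le b+c\bar w$. Let $\nu=-\ln\theta/(2T)$, and put $\tilde b=\exp(-\nu(t-t_{k-1}))\,b$ between $t_{k-1}$ and $t_k$. Then $\sqrt\theta\,b\le\tilde b\le b$, and
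$$
\dot{\tilde b}\le-\nu\tilde b+c(V+\tilde b+\bar w),\qquad \tilde b^+\le\sqrt\theta\,\tilde b.
$$

Consider the storage function $W=V+\eta\tilde b$. Choosing first $\eta$ and then $T$ small gives
$$
\dot W\le-\kappa W+c\bar w.
$$
At a sample, as long as $W$ is small,
$$
W^+-W\le c(\tilde b^2+\bar w^2)-\eta(1-\sqrt\theta)\tilde b\le c\bar w^2.
$$
In case (b) one even has $W^+\le W$.

Integration gives (3) in case (b). In case (a) it gives (12), because $\sum_{t_k\le t}\exp(-\kappa(t-t_k))\le1+1/(\kappa\tau)$. For small $r$ these bounds keep $e$ in the region where the estimates are valid.

*Part (c).* The noise will steer the estimate around a small square. Fix $t_*>0$ so that $x([0,t_*])$ lies in the interior of a closed ball in $U_0$ on which $L$ is invertible and $|\Omega-\Omega(x_0)|\le|\Omega(x_0)|/4$. Any small value $v$ in (4) is realized by the noise $w_k=e_o+L(\hat x)^{-1}v$.

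Let $u_i,u_j$ be the corresponding unit vectors of $\mathbb R^m$. A *cycle* consists of $4N+1$ sampling intervals. At its first $4N$ samples, let $v$ take each of the values
$$
\rho u_i/N,\qquad\rho u_j/N,\qquad-\rho u_i/N,\qquad-\rho u_j/N
$$
$N$ times in succession. At the last sample take $v=-e_o$. Assume $N\tau\le1$. The constants in the $O$-terms below do not depend on $N,\rho,\tau$.

By (4), a jump differs by $O(|v|^2)$ from the time-one map of the vector field $\bar Hv$. Without the intermediate flow, the commutator formula shows that the first $4N$ jumps would displace $\hat x$ by
$$
\rho^2\Omega(\hat x)+O(\rho^3+\rho^2/N).
$$

To include the flow, let $\bar x$ be the uncorrected solution that agrees with $\hat x$ at the start of the cycle. During the first $4N$ jumps and the following interval, $\hat x-\bar x=O(\rho)$. The flow changes this difference by $O(N\tau\rho)$ in total. The motion of $\bar x$ changes the sum of the jumps by the same order. Finally, $\bar x-x$ changes by $O(N\tau|e|)$.

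Just before the last jump, $e$ has therefore changed by
$$
\rho^2\Omega(\hat x)+O(E),\qquad E=\rho^3+\rho^2/N+N\tau(\rho+|e|),
$$
where $\hat x$ and $e$ are evaluated at the start of the cycle.

Suppose that $|e_o|\le\rho^3$ at the start and that $E\le\rho^2$. Since $C\Omega=0$, the last jump has size $O(E)$. It leaves $|e_o|=O(E^2)$, which is again at most $\rho^3$ for small $\rho$. All noise values in the cycle are $O(\rho)$, so they are bounded by $\bar w$ if $\rho$ is a suitable fixed multiple of $\bar w$.

Now choose $N$ large and then $c_0$ small. Until (13) is reached, $E/\rho^2$ is as small as desired. Each cycle then increases the component of $e$ along $\Omega(x_0)$ by at least $\rho^2|\Omega(x_0)|/2$. There are at least $t_*/(10N\tau)$ cycles in $[0,t_*]$. Their total contribution would exceed $c_0\bar w^2/\tau$ for small $c_0$, so (13) is reached by time $t_*$. $\square$

**Remark 1.** If (a) and (c) both apply, with $x_0\in\mathcal K$, a prescribed large gain $\alpha$ at a small noise level $\bar w$ requires a minimum dwell time of order $\bar w/\alpha$, and this order suffices. The observer of [1] has $H=0$, so this effect does not occur for it.

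### 3.3 Existence of observers without minimum dwell time

The following converse is a sampled version of the necessary conditions in [9, 10].

**Lemma 4.** *If an observer (2) is locally ISS for one sampling sequence, then the system is differentially detectable on $\mathcal K$.*

**Proof.** A plant solution $x'$ close to $x$ is also an observer solution, for the noise $w_k=C(x'-x)(t_k)$. Apply (3) and let $x'\to x$. This gives $t_*>0$ such that, along every segment $x([0,t_*])\subset U$, the solutions of $\dot e=Df(x)e$ satisfy
$$
Ce\equiv0\text{ on }[0,t_*]\quad\Longrightarrow\quad|e(t_*)|\le|e(0)|/2. \tag{14}
$$

Let $\chi\ge0$ be smooth, zero near $\mathcal K$, and equal to one outside a compact subset of $U$. Replace $Df$ by $Df-\lambda\chi I$ with $\lambda>0$. This preserves (14) for segments in $U$. Every other segment spends a time bounded away from zero in $\{\chi=1\}$, because $f$ is bounded. For large $\lambda$, therefore, (14) holds along all segments.

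By compactness there is $c>0$ such that the solutions of the modified equation with $x(0)\in\mathcal K$ satisfy
$$
|e(0)|^2\le\tfrac12|e(-t_*)|^2+c\int_{-t_*}^0|Ce(s)|^2ds.
$$
Using these solutions, define a smooth matrix $P\succ0$ by
$$
e(0)^\top P(x(0))\,e(0)=\int_{-t_*}^0\big(|e(s)|^2+c(t_*+s)|Ce(s)|^2\big)ds.
$$
At points of $\mathcal K$ the derivative of this form along solutions is at most
$$
-\tfrac12|e(-t_*)|^2+ct_*|Ce(0)|^2.
$$
This is negative for $0\ne e(0)\in\ker C$. Since $\chi=0$ near $\mathcal K$, the claim follows. $\square$

The main result can now be stated.

**Theorem 2.** *Let $\mathcal K$ contain finitely many equilibria, possibly none. The following are equivalent.*

1. *Some observer (2) is locally ISS for some sampling sequence.*
2. *The system is differentially detectable on $\mathcal K$.*
3. *There is a global coordinate change $(y,\xi)=(y,M(y,z))$ for which the unmeasured subsystem satisfies (8).*
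4. *Some regular observer is dwell-time-free.*

*In the coordinates of statement 3, the correction $\hat y^+=\hat y+L(y_k-\hat y)$, $\hat\xi^+=\hat\xi$ gives a dwell-time-free observer for every $L$ with $\|I-L\|<1$. For a continuous-time measurement $y+w$, the observer of order $n-m$*
$$
\dot{\hat\xi}=F(y+w,\hat\xi),\qquad\hat x=\Theta^{-1}(y+w,\hat\xi) \tag{15}
$$
*satisfies the local estimate (3).*

*If a dissipative gain with rate $\kappa$ exists, then for every $\epsilon\in(0,\kappa)$ one can achieve the rate $\kappa-\epsilon$ in (8), with $|M-z|\le\epsilon$ everywhere.*

**Proof.** The implication $4\Rightarrow1$ is trivial, $1\Rightarrow2$ is Lemma 4, and $3\Rightarrow4$ is Theorem 1(b) for the gain $H_M$.

For $2\Rightarrow3$, let $H^*$ be dissipative and let $x^i=(y^i,z^i)$ be the equilibria in $\mathcal K$. With compactly supported smooth cutoffs $\chi_o,\chi_n$ equal to one near the origin, put
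$$
M_0=z-\sum_i\chi_o\Big(\frac{y-y^i}{\rho^2}\Big)\chi_n\Big(\frac{z-z^i}{\rho}\Big)H^*(x^i)(y-y^i).
$$
Then $M_0=z+O(\rho^2)$ and $\partial_zM_0=I+O(\rho)$ uniformly. For small $\rho$ this defines a coordinate change $\Theta_0$. Its gain $H_0=\Theta_0^*0$ equals $H^*$ at every $x^i$.

Lemma 3 provides $\Theta_1$ such that $\Theta_1^*H_0=(\Theta_0\circ\Theta_1)^*0$ is dissipative. The coordinate change $\Theta=\Theta_0\circ\Theta_1$ proves statement 3 and the last assertion.

For (15), let $V$ be the norm of $\hat\xi-\xi$ defined by $\tilde Q$. Taylor expansion and (8) give $\dot V\le-\kappa'V+c|w|$ for some $\kappa'>0$, for $x$ near $\mathcal K$ and small $V$ and $w$. This implies (3). $\square$

With infinitely many equilibria one further condition appears.

**Theorem 3.** *For an arbitrary compact set $\mathcal K$, a regular dwell-time-free observer exists if and only if*

1. *the system is differentially detectable on $\mathcal K$, and*
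2. *there is an integrable gain $H_0$ near $\mathcal K$ such that $A-H_0B$ is Hurwitz at every equilibrium in $\mathcal K$.*

*For $m=1$ the second condition follows from the first.*

**Proof.** *Necessity.* Condition 1 is Lemma 4. Let $H$ be the gain of the observer. If a bracket were nonzero at a point of $U$ where $L$ is invertible, Theorem 1(c) with $\tau=\bar w^2$ would give errors of size $c_0$ for arbitrarily small noise. This contradicts (3), so $H$ is integrable.

At an equilibrium in $\mathcal K$, the estimate (3) passes to the linearization
$$
\dot e=Df\,e,\qquad e^+=e+G(w_k-e_o). \tag{16}
$$
Take $t_k=k\tau$, $e(0)=(0,\zeta)$ and $w_k=(I-L^{-1})e_o(t_k)$. Then $e^+=(0,e_n-He_o)$, and each sampling period multiplies $e_n$ by $I+\tau(A-HB)+O(\tau^2)$. On bounded time intervals $w_k=O(\tau)$. Letting $\tau\to0$ in (3) gives
$$
|\exp(t(A-HB))\zeta|\le c\exp(-\kappa t)|\zeta|.
$$
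Thus condition 2 holds with $H_0=H$.

*Sufficiency.* Let $(H^*,Q^*)$ satisfy (5). Near the equilibria in $\mathcal K$, define a smooth matrix $Q_0\succ0$ by
$$
Q_0(A-H_0B)+(A-H_0B)^\top Q_0=-I.
$$
Since $\dot Q_0=0$ at equilibria, there is $\sigma>0$ such that $Q_0$ is defined and $\mathcal D(H_0,Q_0)\preceq-I/2$ on $\{x\in\mathcal K:|f|^2\le\sigma\}$.

Let $\chi_0:\mathbb R\to[0,1]$ be smooth, equal to one on $(-\infty,-2]$ and to zero on $[-1,\infty)$. Put $\chi=\chi_0(\eta\ln(|f|^2/\sigma))$, with $\chi=1$ where $f=0$. This function is smooth. Since $|L_f\ln|f|^2|\le2\|Df\|$, it satisfies $\dot\chi=O(\eta)$ uniformly.

Define $Q$ and $H$ near $\mathcal K$ by
$$
Q=\chi Q_0+(1-\chi)Q^*,\qquad QH=\chi Q_0H_0+(1-\chi)Q^*H^*.
$$
For small $\eta$, one has on $\mathcal K$
$$
\mathcal D(H,Q)=\chi\mathcal D(H_0,Q_0)+(1-\chi)\mathcal D(H^*,Q^*)+\dot\chi(Q_0-Q^*)\prec0.
$$
Thus $H$ is dissipative and equals $H_0$ at the equilibria. By Lemma 3 some pullback of $H_0$ is dissipative. It is also integrable, so Theorem 1(b) applies.

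Finally, (5) makes $A-HB$ Hurwitz at equilibria, and for $m=1$ every gain is integrable. $\square$

### 3.4 Nonlocal convergence with time-periodic coordinates

Consider now $\dot x=f(x,u)$, with smooth $f$ and a known measurable input $u$ with values in a compact set. The output $y$ is measured exactly and continuously. If $\dot y$ were available, any gain could be used in
$$
\dot{\hat z}=f_n(y,\hat z,u)+H(y,\hat z)\big(\dot y-f_o(y,\hat z,u)\big). \tag{17}
$$
A time-dependent coordinate change defines an observer of order $n-m$ that does not use $\dot y$:
$$
\dot{\hat\xi}=(M_t+M_yf_o+M_zf_n)(t,y,\hat z,u),\qquad\hat\xi=M(t,y,\hat z). \tag{18}
$$
Differentiating the second equation shows that (18) is equivalent to (17) with the time-dependent gain $H_M$. The derivative $M_t$ cancels. The layers of Lemma 1 can therefore be moved so quickly that no estimate remains in them.

**Theorem 4.** *Let $H^*$ be a gain on $\mathbb R^n$, let $V(x,\hat z)$ be of class $C^1$, and let $R,\kappa,c_1,c_2>0$. Suppose that for $x\in\mathcal K$, $|\hat z-z|\le R$ and all input values,*
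$$
c_1|\hat z-z|^2\le V\le c_2|\hat z-z|^2,\qquad|\partial_{\hat z}V|\le c_2|\hat z-z|,\qquad\dot V\le-2\kappa V,
$$
*where $\dot V$ is taken along the plant and (17) with $H=H^*$.*

*Then for every $\epsilon\in(0,\kappa)$ there is a smooth coordinate change, $1$-periodic in $t$, such that (18) satisfies*
$$
V(t)\le(1+\epsilon)\exp\big(-2(\kappa-\epsilon)t\big)V(0)
$$
*for every input, as long as $x$ stays in $\mathcal K$, provided $(1+\epsilon)V(0)<c_1R^2$.*

**Proof.** Cut off $H^*$ outside a neighborhood of the compact set
$$
\{(y,\hat z):(y,z)\in\mathcal K,\ |\hat z-z|\le R\}.
$$
Write the result as $\sum_{j=1}^Js_ja_j\ell_j^\top$, as in Lemma 2. Starting from the zero gain, apply Lemma 1 successively with tolerance $\eta/J$ and phases
$$
\varphi_j=N_j\ell_j^\top y+a_j^\top z+\omega t.
$$
The composition is a periodic coordinate change. On the set above, its gain satisfies
$$
|H_M-H^*|\le\eta+\sum_jC_j\mathbf 1_{\Lambda_j}.
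$$

By (10), the constants $N_j,C_j$ and bounds for all intermediate gains can be fixed recursively before $\omega$, the widths $\sigma_j$ and the scales $\delta_j$ are chosen. By (17), the speed of $(y,\hat z)$ then has a bound $v_0>0$ independent of these choices, as long as $x\in\mathcal K$ and $|\hat z-z|\le R$.

Choose $\omega\ge3v_0\max_j(N_j+1)$. Along the estimate, $2\omega/3\le\dot\varphi_j\le4\omega/3$. The time spent in $\Lambda_j$ during $[0,t]$ is thus at most $2\sigma_jt+3\delta_j/\omega$. Choosing the $\sigma_j$ and then successively the $\delta_j$ small, with $\omega/\delta_j\in\mathbb Z$, gives
$$
\int_0^t|H_M-H^*|\,ds\le2\eta(t+1).
$$

Since $|\dot y-f_o(y,\hat z,u)|\le c|\hat z-z|$, the hypotheses imply
$$
\dot V\le\big(-2\kappa+c'|H_M-H^*|\big)V
$$
along (18), with $c'$ independent of $\eta$. Integration proves the estimate for small $\eta$. The condition on $V(0)$ ensures that $|\hat z-z|$ never reaches $R$. $\square$

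## 4 Illustration example

Let $m$ be even, let $J$ be multiplication by $i$ on $\mathbb R^m=\mathbb C^{m/2}$, and consider
$$
\dot y=z\,Jy,\qquad\dot z=(|y|^2-1)z,\qquad z\in\mathbb R. \tag{19}
$$
The set $\mathcal K=\{|y|\le1,\ |z|\le1\}$ is convex and forward invariant. On $|y|=1$ the task is to estimate the constant frequency of an oscillation. The equilibria are the points with $z=0$.

Here $A=|y|^2-1$ and $B=Jy$. The non-integrable gain $H^*=(Jy)^\top$ gives $A-H^*B=-1$, so the system is differentially detectable. For this gain the error of (17) satisfies $\dot e_n=-e_n$ globally. Theorem 4 therefore gives scalar time-periodic observers with arbitrarily large regions of attraction.

**An explicit corrugation.** Let $m=2$ and restrict attention to the invariant set $\{|y|=1,\ 1/2\le z\le1\}$, which contains no equilibrium. Write $y=(\cos\theta,\sin\theta)$. No coordinate of the classical form $M=z-\mu(y)$ works, because $A-H_MB=-\partial_\theta\mu$ has mean zero along each orbit.

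Take instead, near $|y|=1$,
$$
M=z+\tfrac45(y_1\sin z+y_2\cos z).
$$
On the circle, with $q=\frac45\cos(\theta+z)$,
$$
A-H_MB=\frac{q}{1+q},\qquad\frac1{2\pi}\int_0^{2\pi}\frac{q}{1+q}\,d\theta=1-\frac53=-\frac23.
$$
Hence the scalar observer
$$
\dot{\hat\xi}=\tfrac45\,\hat z\,(y_1\cos\hat z-y_2\sin\hat z),\qquad\hat\xi=M(y,\hat z)
$$
converges locally, and its linearized error has exponent $-2/3$.

**No time-invariant order reduction on $\mathcal K$.** Let $m=2$. At the equilibria with $|y|=1$, condition (8) requires $M_\theta/M_z<0$. Since $M_z$ has constant sign, $M(\cdot,0)$ would be strictly monotone around a circle, which is impossible. The hypothesis on equilibria in Theorem 2 therefore cannot be dropped.

**An unavoidable minimum dwell time.** Let $m=4$. Then no observer (2), regular or not, is dwell-time-free on $\mathcal K$.

Suppose that one is, and consider the sphere of equilibria $\Sigma=\{|y|=1,\ z=0\}$. First, $L$ must be invertible on $\Sigma$. If $Lv=0$ with $v\ne0$, there are two cases.

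- If $Gv=0$, then $e=(v,0)$ is a constant solution of (16) without noise.
- If $Gv\ne0$, take $e(0)=0$ and $w_k=v$. Then $N$ samples within a time tending to zero produce the error $NGv$, which is unbounded in $N$.

Both cases contradict (3). Theorem 3, applied to $\Sigma$, now gives an integrable gain with $H\,Jy>0$ on $\Sigma$.

The form $dz-H\,dy$ thus restricts to an integrable form on $\Sigma\cong S^3$ whose kernel is transverse to the circles generated by $Jy$. These circles are the fibres of the Hopf bundle $S^3\to S^2$. A bundle with compact fibre and a flat connection over a simply connected base is trivial. This would give $S^3\cong S^2\times S^1$, which is false.

By Theorem 1(a), the correction $\hat y^+=y_k$, $\hat z^+=\hat z+(J\hat y)^\top y_k$ does satisfy (12) once a minimum dwell time is imposed.

## 5 Conclusions

For smooth systems with finitely many equilibria in the operating set, differential strict dissipativity of the unmeasured subsystem is no more restrictive than differential detectability, once nonlinear coordinates are admitted. A locally convergent observer of order $n-m$ and a locally ISS impulsive observer without minimum dwell time then exist, with an arbitrarily small loss in the dissipation rate. Manifolds of equilibria can obstruct both constructions. Under the Lyapunov hypothesis of Theorem 4, time-periodic coordinates restore the order reduction, also for large initial errors.

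These are existence results. The coordinates may have large derivatives, and no useful bounds are claimed for the ISS gain, the maximum sampling interval, or the region of attraction of the time-invariant observers.

## References

[1] A. Schaum, P. Feketa, T. Meurer, J. A. Moreno. Robust nonlinear observer design based on impulsive dissipativity. arXiv:2006.03932, 2020.

[2] I. Karafyllis, C. Kravaris. From continuous-time design to sampled-data design of nonlinear observers. arXiv:0801.4824, 2008.

[3] I. Karafyllis, T. Ahmed-Ali, F. Giri. A note on sampled-data observers. arXiv:1911.07601, 2019.

[4] D. G. Luenberger. Observing the state of a linear system. *IEEE Trans. Mil. Electron.* 8, 1964.

[5] G. Besançon. Remarks on nonlinear adaptive observer design. *Systems Control Lett.* 41, 2000.

[6] H. Shim, L. Praly. Remarks on equivalence between full order and reduced order nonlinear observers. *Proc. IEEE Conf. Decision and Control*, 2003.

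[7] D. Karagiannis, D. Carnevale, A. Astolfi. Invariant manifold based reduced-order observer design for nonlinear systems. *IEEE Trans. Automat. Control* 53, 2008.

[8] D. Karagiannis, M. Sassano, A. Astolfi. Dynamic scaling and observer design with application to adaptive control. *Automatica* 45, 2009.

[9] R. G. Sanfelice, L. Praly. Convergence of nonlinear observers on $\mathbb R^n$ with a Riemannian metric, Parts I and II. *IEEE Trans. Automat. Control* 57, 2012, and 61, 2016.

[10] V. Andrieu, B. Jayawardhana, L. Praly. Transverse exponential stability and applications. *IEEE Trans. Automat. Control* 61, 2016.

[11] M. Gromov. *Partial Differential Relations*. Springer, 1986.

[12] G. Alberti. A Lusin type theorem for gradients. *J. Funct. Anal.* 100, 1991.

[13] H. J. Sussmann. On the gap between deterministic and stochastic ordinary differential equations. *Ann. Probab.* 6, 1978.

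[14] J.-M. Coron. Global asymptotic stabilization for controllable systems without drift. *Math. Control Signals Systems* 5, 1992.

[15] F. Forni, R. Sepulchre. On differentially dissipative dynamical systems. *Proc. IFAC Symp. Nonlinear Control Systems*, 2013.
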